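# On a Sharp Tail Condition for the Existence of Optimal Solutions to an Infinite-Horizon Control Problem and Its Summable Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study infinite-horizon control problems whose cost is a Lebesgue integral, an improper integral, or the upper or lower limit of integrals. Under standard assumptions of convexity, closedness, and local uniform integrability, an optimal solution exists whenever some nonempty sublevel set of the cost admits "no repeated gains". This condition is strictly weaker than the conditions at infinity of Bogusz, of Balder, and of Dmitruk, Kuz'kina, and Besov. It also has a converse. Suppose that the initial set is bounded, the dynamics has linear growth, the integrand has locally summable bounds, and the cost is not identically $+\infty$. Then the condition holds on all sublevel sets if and only if every summably dominated perturbation of the integrand that preserves convexity and closedness gives a solvable problem.

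**Keywords** Infinite horizon · Existence theorem · Improper integral · Lower closure · Quasi-uniform convergence · Simons' inequality

## 1 Introduction

An existence theorem for a control problem on $[0,\infty[$ has two kinds of hypotheses. The local ones produce a limit of a minimizing sequence on each bounded interval. A condition at infinity then ensures that this limit is admissible and that its total cost is minimal. This paper asks how weak the condition at infinity can be.

Bogusz [1, Theorems 7.6 and 7.9] treats the Lebesgue and the improper integral. She bounds the running cost from below, on a sublevel set, by a single function of time. For the Lebesgue integral, Balder [2] needs only strong uniform integrability of the negative parts. For the improper integral, Dmitruk and Kuz'kina [3] require that the gain (the negative of the cost) on remote intervals be uniformly small. Besov [4] proved existence under their condition and Balder's general local hypotheses, and his is the weakest condition at infinity known to us for general nonlinear systems. A related result in discrete time is given in [5]. Other work concerns unbounded controls [6], weighted spaces [7], dissipative systems [8, 9], or nonconvex problems on a finite horizon [10]; we do not claim to cover it.

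The conditions in [1–4] forbid every process to gain a fixed amount late in time. We allow such gains. Our property (N) only forbids that, for a fixed sequence of test sets, processes gain a fixed amount on each of the first $N$ sets for arbitrarily large $N$. We prove two main results.

- *Sufficiency* (Theorem 7.1). Under convexity, closedness, and local uniform integrability, property (N) on one nonempty sublevel set gives an optimal solution. This strictly extends the theorems of Bogusz, Balder, and Besov. It also covers upper and lower limits of integrals, which are proposed for further study in [1, Sect. 9].
- *Necessity* (Theorem 7.3). Assume also the growth bounds (H3) of Sect. 7.2, and that the cost is not identically $+\infty$. Then property (N) on all sublevel sets is equivalent to the solvability of all summably dominated perturbations that preserve convexity and closedness. In this class, no weaker sufficient condition can be invariant under such perturbations.

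Property (N) is a one-sided relative of Arzelà's quasi-uniform convergence (see [11]) and of metastability [12]. Our local lower closure argument is Balder's [13]. The idea of deducing compactness from the attainment of extrema is due to James [14]; see [15] for a variational version with linear perturbations. We use it through Simons' inequality [16]. The main new step is Lemma 6.2, which splices trajectories and thereby lets us work with integral penalties on the state alone.

Section 2 sets up the problem and gives an example outside the earlier theorems. Section 3 collects the local facts. Section 4 introduces property (N) and a test for it. Section 5 proves a lower closure theorem on the half-line, and Sect. 6 derives lower semicontinuity from solvability. The main theorems and further examples are in Sect. 7.

## 2 Motivation

We work with the system

$$
\begin{cases}
\dot x(t)=f(t,x(t),u(t)) & \text{for a.e. } t\ge 0,\\
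x(0)\in A_0,\\
x(t)\in A(t),\quad u(t)\in U(t,x(t)) & \text{for a.e. } t\ge0,
\end{cases}\tag{P}
$$

where $A_0,A(t)\subset\mathbb R^n$ and $U(t,x)\subset\mathbb R^m$. Let $\operatorname{Gr}U=\{(t,x,u):x\in A(t),\ u\in U(t,x)\}$, and let $\mathcal L$ and $\mathcal B$ be the Lebesgue and Borel $\sigma$-algebras. The following assumption is in force throughout.

**(H1)** The set $A_0$ is closed. The set $\operatorname{Gr}U$ and the functions $f:\operatorname{Gr}U\to\mathbb R^n$ and $F:\operatorname{Gr}U\to\mathbb R$ are $\mathcal L\times\mathcal B$-measurable.

A function is *summable* iff its modulus has a finite integral. We write $g^\pm=\max\{\pm g,0\}$ and, for $p=(x,u)$, $F_p(t)=F(t,x(t),u(t))$. A *process* is a pair $p$ satisfying (P), with $x$ locally absolutely continuous, $u$ measurable, and $F_p^+$ locally summable. The set of processes is denoted by $\Omega$.

For a measurable function $g$ with $g^+$ locally summable, put

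$$
J_{\inf}[g]=\liminf_{T\to\infty}\int_0^Tg,\qquad J_{\sup}[g]=\limsup_{T\to\infty}\int_0^Tg .
$$

Let $J_{\lim}[g]$ be the common value of these two if they agree, and $+\infty$ otherwise. Let $J_{\int}[g]=\int_0^\infty g$ if $g^+$ is summable, and $+\infty$ otherwise. Thus $J_{\inf}\le J_{\sup}\le J_{\lim}\le J_{\int}$.

The letter $J$ stands for any one of the four functionals. Each satisfies

$$
J[g+h]=J[g]+\int_0^\infty h\quad\text{if $h$ is summable},\tag{1}
$$

$$
J[g]\le J[h]\quad\text{if } g\le h \text{ a.e.}\tag{2}
$$

For $J_{\lim}$, rule (2) holds because $\int_0^T(h-g)$ is nondecreasing in $T$. We set

$$
J(p)=J[F_p],\quad J(p;E)=J[\mathbf 1_EF_p],\quad l=\inf_\Omega J,\quad \Omega^\alpha=\{p\in\Omega:J(p)\le\alpha\},
$$

where $\alpha\in\mathbb R$. For bounded $E$ we have $J(p;E)=\int_EF_p$. If $F_p$ is locally summable, then (1) gives

$$
J(p)=\int_0^TF_p+J(p;[T,\infty[).\tag{3}
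$$

A process $p$ is an *optimal solution* iff $J(p)=l\in\mathbb R$. For $J_{\int}$ and $J_{\lim}$, these are the classical optimal and the almost strongly optimal solutions of [1].

The conditions of Bogusz and Balder for $J_{\int}$ imply

$$
\lim_{T\to\infty}\ \sup_{p\in\Omega^\alpha}\int_T^\infty F_p^-=0.\tag{B}
$$

The Dmitruk–Kuz'kina condition, in the form used by Besov, is

$$
\liminf_{T\to\infty}\ \inf_{T'>T}\ \inf_{p\in\Omega^\alpha}\int_T^{T'}F_p\ \ge 0.\tag{DK}
$$

It follows from (B). By the Cauchy criterion, it also follows from Bogusz's condition for $J_{\lim}$, namely $F_p\ge\lambda$ on $\Omega^\alpha$ with $\int_0^T\lambda$ convergent.

*Example 2.1* Let $s(x)=x(1-x)$ and take

$$
\dot x=u,\quad x(0)=0,\quad x\in[0,1],\quad u\in[s(x),1],\quad F=(1-2x)u .
$$

Then $\int_T^{T'}F_p=s(x(T'))-s(x(T))$ and $\int_0^\infty|F_p|\le 1/2$. Trajectories are nondecreasing and satisfy $\dot x\ge s(x)$. Hence $\{t:s(x(t))>\varepsilon\}$ is an interval of length at most $1/\varepsilon$. All four functionals therefore vanish on $\Omega$, which is the only nonempty sublevel set.

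A process may rest until time $k$ and then move to $1$ at unit speed. It gains $1/4$ on $[k+\frac12,k+1]$. So (DK) and (B) fail on every nonempty sublevel set.

However, no single process gains more than $\varepsilon$ on each of two intervals whose left ends are more than $1/\varepsilon$ apart. We shall see that a restriction of this kind is enough for existence.

## 3 Tame Families of Processes

The local convexity and closedness assumption concerns the sets

$$
Q(t,x)=\{(\eta,\xi):\ \eta\ge F(t,x,u),\ \xi=f(t,x,u)\text{ for some }u\in U(t,x)\}.
$$

**(H2)** Each $Q(t,x)$ is convex. For each $t$, the set $\{(x,\eta,\xi):x\in A(t),\ (\eta,\xi)\in Q(t,x)\}$ is closed.

**Definition 3.1** A family of processes is *tame* iff its initial states form a bounded set and the functions $|\dot x|+F_p^-$ are uniformly integrable on every bounded interval.

We need the fundamental theorem on Young measures; see [13] and [17, Sect. 3]. The version below follows from the one on bounded intervals by a diagonal argument.

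**Theorem 3.2** *Let $\{v_k\}$ be bounded in $L^1([0,T],\mathbb R^d)$ for each $T$. Then there are a subsequence and a measurable family $\{\nu_t\}$ of probability measures on $\mathbb R^d$ such that*

$$
\int_E\int h(t,v)\,\nu_t(dv)\,dt\le\liminf_{k\to\infty}\int_Eh(t,v_k(t))\,dt
$$

*whenever $E$ is bounded and measurable, $h$ is a Carathéodory function, and the functions $h^-(\cdot,v_k(\cdot))$ are uniformly integrable on $E$.*

The next result is essentially known [13]. We prove it in the form needed here.

**Theorem 3.3** *Assume (H2). Let $p_k=(x_k,u_k)$ be a tame sequence with $\sup_k\int_0^T|F_{p_k}|<\infty$ for each $T$. Then there are a subsequence, a process $p=(x,u)$, and a locally summable function $\eta\ge F_p$ such that $x_k\to x$ locally uniformly and*

$$
\int_E\eta\le\liminf_{k\to\infty}\int_EF_{p_k}\quad\text{for every bounded measurable }E.\tag{4}
$$

*Proof* By the Arzelà–Ascoli and Dunford–Pettis theorems, we may assume that $x_k\to x$ locally uniformly, that $x$ is locally absolutely continuous, and that $\dot x_k\to\dot x$ weakly in each $L^1([0,T],\mathbb R^n)$. In particular, $x(0)\in A_0$.

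Apply Theorem 3.2 to $v_k=(F_{p_k},\dot x_k)$. The choice $h=|v|$ shows that $\nu_t$ has a barycenter $(\eta(t),\xi(t))$ for a.e. $t$, and that it is locally summable. Taking for $h$ the first coordinate gives (4). Taking the other coordinates, with both signs, gives $\xi=\dot x$ a.e.

Next take $h_j(t,v)=\min\{1,\inf_{k\ge j}|v-v_k(t)|\}$, which vanishes at $v_k(t)$ for $k\ge j$. Using all $j$, we find that for a.e. $t$ the measure $\nu_t$ is carried by the cluster points of $\{v_k(t)\}$. Since $v_k(t)\in Q(t,x_k(t))$, assumption (H2) shows that $x(t)\in A(t)$ and that these points lie in $Q(t,x(t))$. This set is closed and convex, so it contains $(\eta(t),\dot x(t))$.

Thus almost every $t$-section of the $\mathcal L\times\mathcal B$-measurable set

$$
\{(t,v):(t,x(t),v)\in\operatorname{Gr}U,\ f(t,x(t),v)=\dot x(t),\ F(t,x(t),v)\le\eta(t)\}
$$

is nonempty. By the von Neumann–Aumann theorem [18, Theorem III.22], such a set has a measurable selection $u$. Then $p=(x,u)$ is the required process. □

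## 4 Families with No Repeated Gains

### 4.1 Definition and Basic Properties

A sequence of sets $E_i\subset[0,\infty[$ *recedes* iff $\inf E_i\to\infty$. A *half-line* is a set $[T,\infty[$ with $T\ge0$.

**Definition 4.1** The *test sequences* for each functional are as follows.

| Functional | Test sequences |
|---|---|
| $J_{\int}$ | receding sequences of half-lines, and receding sequences of bounded measurable sets |
| $J_{\lim}$ | receding sequences of half-lines, and receding sequences of bounded intervals |
| $J_{\sup}$ | receding sequences of half-lines |
| $J_{\inf}$ | sequences of half-lines whose left ends form a dense subset of some half-line |

**Definition 4.2** A family $\mathcal S\subset\Omega$ has *property (N)* iff for each $\varepsilon>0$ and each test sequence $\{E_i\}$ there is an $N$ such that

$$
\max_{1\le i\le N}J(p;E_i)\ge-\varepsilon\quad\text{for all }p\in\mathcal S.\tag{N}
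$$

The index that realizes the maximum may depend on the process. This is the difference from (B) and (DK).

In Example 2.1, the family $\Omega$ has property (N) for all four functionals. For intervals and half-lines, two terms with distant left ends suffice. For bounded measurable sets, more than $1/(2\varepsilon)$ pairwise disjoint terms suffice.

**Theorem 4.3**

(i) *If $J(p)\in\mathbb R$, then $\sup_iJ(p;E_i)\ge0$ for every test sequence.*

(ii) *The set $\Omega^\alpha$ has property (N) if (B) holds, or if (DK) holds and $J\ne J_{\int}$.*

(iii) *Let $\widetilde F$ be another integrand, with $|\widetilde F_p-F_p|\le\gamma$ a.e. for all $p\in\mathcal S$ and one summable $\gamma$. If $\mathcal S$ has property (N) for $F$, then it has property (N) for $\widetilde F$.*

*Proof* (i) For bounded test sets, $\int_{E_i}F_p\to0$. This follows from summability if $J=J_{\int}$, and from the Cauchy criterion if $J=J_{\lim}$.

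For $E_i=[T_i,\infty[$, it suffices by (3) to show that $\inf_i\int_0^{T_i}F_p\le J(p)$. If $T_i\to\infty$, this infimum is at most $J_{\sup}(p)$. If $\{T_i\}$ is dense in $[S,\infty[$, it equals $\inf_{T\ge S}\int_0^TF_p$, which is at most $J_{\inf}(p)$.

(ii) Every test sequence has terms with $\inf E_i$ arbitrarily large. Since $J\ge J_{\inf}$, a single sufficiently remote term serves all $p\in\Omega^\alpha$.

(iii) Choose $S$ with $\int_S^\infty\gamma\le\varepsilon/2$. The terms of a test sequence that lie in $[S,\infty[$ form a test sequence again. Apply (N) to it with $\varepsilon/2$, and use (1). □

### 4.2 A Weighted Test

Property (N) can be deduced from a lower bound on integrals over the initial intervals $[0,T]$. The function $y$ in the proof plays the part of a storage function in the sense of Willems [19].

**Theorem 4.4** *Let $\Omega^\alpha$ be tame. Let $w>0$ be locally absolutely continuous and nondecreasing, with $w(t)\to\infty$. Suppose that, for some constant $K$,*

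$$
\int_0^TwF_p\ge-K\quad\text{for all }T\ge0,\ p\in\Omega^\alpha .
$$

*Then $\Omega^\alpha$ has property (N) in each of the following cases:*

(i) *$J=J_{\inf}$;*

(ii) *$J\in\{J_{\sup},J_{\lim}\}$, and there is an $M\ge0$ with $F_p\ge-M\dot w/w$ a.e. for all $p\in\Omega^\alpha$;*

(iii) *$J=J_{\int}$, the bound in (ii) holds, and $\sup_{p\in\Omega^\alpha}\int_0^\infty F_p^-<\infty$.*

*Proof* Put $\tau=\log w$. For $p\in\Omega^\alpha$, let

$$
y(t)=\frac1{w(t)}\Big(K+\int_0^twF_p\Big)\ge0 .
$$

Then $F_p=\dot y+\dot\tau y$. Since $J_{\inf}\le J$, integration gives

$$
\int_0^\infty\dot\tau y\le B:=\alpha+\frac K{w(0)},\qquad J(p;E)\ge-y(T)\tag{5}
$$

for every interval or half-line $E$ with left end $T$. Fix $\varepsilon>0$ and a test sequence, and put $T_i=\inf E_i$.

(i) Let $\{T_i\}$ be dense in $[S,\infty[$. Choose $S'>S+1$ with $\tau(S')-\tau(S+1)>2B/\varepsilon$. By (5), each $p\in\Omega^\alpha$ has a time $T\in[S+1,S']$ with $y(T)\le\varepsilon/2$.

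By tameness, there is a $\delta\in\,]0,1[$ such that $\int_IF_p^-\le\varepsilon/2$ for all $p\in\Omega^\alpha$ and all intervals $I\subset[0,S']$ of length at most $\delta$. Choose $N$ so that every subinterval of $[S,S']$ of length $\delta$ contains one of $T_1,\dots,T_N$. For such a $T_i\in[T-\delta,T]$,

$$
J(p;E_i)=\int_{T_i}^TF_p+J(p;[T,\infty[)\ge-\varepsilon .
$$

(ii) The function $w(y+M)$ is nondecreasing, because its derivative is $wF_p+M\dot w$. Put $\delta=\log\frac{M+\varepsilon}{M+\varepsilon/2}$.

Suppose $J(p;E_i)<-\varepsilon$. Then $y(T_i)>\varepsilon$ by (5), so $y\ge\varepsilon/2$ on the bounded interval

$$
I_i=\{t\ge T_i:\tau(t)\le\tau(T_i)+\delta\}.
$$

Hence $\int_{I_i}\dot\tau y\ge\varepsilon\delta/2$. The intervals $I_i$ recede and do not depend on $p$. Choose $N$ so that more than $2B/(\varepsilon\delta)$ of $I_1,\dots,I_N$ are pairwise disjoint. Then (5) yields (N).

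(iii) Half-lines are treated as in (ii). A receding sequence of bounded sets contains any number of pairwise disjoint terms. Take more than $\varepsilon^{-1}\sup_p\int_0^\infty F_p^-$ of them. □

## 5 Lower Closure Theorem

**Theorem 5.1** *Assume (H2). Let $p_k=(x_k,u_k)\in\Omega^\alpha$ be a tame sequence with property (N), and let $J(p_k)\to c\in[-\infty,\alpha]$. Then $c$ is finite, and there is a process $p=(x,u)$ with $J(p)\le c$ such that a subsequence of $\{x_k\}$ converges to $x$ locally uniformly.*

*Proof* *Step 1. Local bounds.* Fix $T$ and a test sequence of half-lines $[T_i,\infty[$ with all $T_i\ge T$. Let $N$ correspond to $\varepsilon=1$. Put $T^*=\max_{i\le N}T_i$ and $M=\sup_k\int_0^{T^*}F_{p_k}^-$, which is finite by tameness. By (3) and (N), each $k$ has an index $i\le N$ with

$$
-M\le\int_0^{T_i}F_{p_k}\le J(p_k)+1\le\alpha+1 .
$$

Hence $c\ge-M-1$ and $\int_0^TF_{p_k}^+\le\alpha+1+M$. Theorem 3.3 now provides a subsequence, a process $p$, and a function $\eta\ge F_p$. By (2), it remains to prove $J[\eta]\le c$.

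*Step 2. A limit set function.* Fix a free ultrafilter $\omega$ on the indices of the subsequence. For bounded measurable $E$, put

$$
\mu(E)=\lim_{k\to\omega}\int_EF_{p_k},\qquad Y(T)=\mu([0,T]),\qquad Z(T)=\int_0^T\eta .
$$

The set function $\mu$ is real-valued and finitely additive. By (4), $\mu(E)\ge\int_E\eta$. Therefore $Y-Z$ is nonnegative and nondecreasing.

Take a test sequence and $\varepsilon>0$. By (N), finitely many of the sets $\{k:J(p_k;E_i)\ge-\varepsilon\}$ cover all indices, so one of them belongs to $\omega$. Passing to the limit along $\omega$, using (3), and letting $\varepsilon\to0$, we obtain

$$
\sup_i\mu(E_i)\ge0\quad\text{for each test sequence of bounded sets},\tag{6}
$$

$$
\inf_iY(T_i)\le c\quad\text{for each test sequence of half-lines }[T_i,\infty[ .\tag{7}
$$

*Step 3. Case of a lower or an upper limit.* For $J_{\inf}$, (7) gives $\inf_{T\ge S}Z(T)\le c$ for every $S$. Thus $J_{\inf}[\eta]\le c$.

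For the other three functionals, (7) applies to every sequence $T_i\to\infty$. Hence

$$
\limsup_{T\to\infty}Z(T)\le\limsup_{T\to\infty}Y(T)\le c .\tag{8}
$$

This settles the case of $J_{\sup}$.

*Step 4. Case of an improper integral.* Suppose that $Y$ has no limit in $[-\infty,c]$. Then there are real numbers $a<b$ and times $T_i<T_i'$ with $T_i\to\infty$, $Y(T_i)>b$, and $Y(T_i')<a$. The intervals $]T_i,T_i']$ contradict (6). So $Y$ has a limit. Since $Y-Z$ is nondecreasing, $Z$ has a limit too, and (8) gives $J_{\lim}[\eta]\le c$.

*Step 5. Case of a proper integral.* By (6), there is an $S$ such that $\mu(E)\ge-1$ for all bounded measurable $E\subset[S,\infty[$. For $T>S$, let $D=\{t\in\,]S,T]:\eta(t)>0\}$. Then

$$
\int_S^T\eta^+\le\mu(D)=Y(T)-Y(S)-\mu(]S,T]\setminus D)\le Y(T)-Y(S)+1 .
$$

By (8), $\eta^+$ is summable, and $J_{\int}[\eta]=\lim_{T\to\infty}Z(T)\le c$. □

## 6 Lower Semicontinuity as a Consequence of Solvability

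In this section we assume that $\Omega$ is tame and $l\in\mathbb R$. Assumption (H2) is not used.

A *penalty* is a Carathéodory function $\varphi:[0,\infty[\,\times\mathbb R^n\to[0,\infty[$ such that

$$
\|\varphi\|:=\int_0^\infty\sup_x\varphi(t,x)\,dt<\infty .
$$

A series of penalties with summable norms converges uniformly in $x$ for a.e. $t$. Its sum, set to zero for the remaining $t$, is a penalty.

By (1), the functional with integrand $F+\varphi$ is

$$
J_\varphi(p)=J(p)+\int_0^\infty\varphi(t,x(t))\,dt .
$$

The integrand $F+\varphi$ has the same set of processes and again satisfies the assumptions of this section.

We use Simons' inequality [16, Lemma 2], stated here for infima.

**Theorem 6.1** *Let $\{h_k\}$ be a uniformly bounded sequence of real functions on a nonempty set $X$. Suppose that $\sum_k\lambda_kh_k$ attains its infimum on $X$ whenever $\lambda_k\ge0$ and $\sum_k\lambda_k=1$. Then*

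$$
\sup_{h\in\operatorname{conv}\{h_k\}}\ \inf_Xh\ \ge\ \inf_X\ \liminf_{k\to\infty}h_k .
$$

The next lemma replaces finitely many interpolation constraints by fines. The bound on the total fine does not depend on the number of constraints.

**Lemma 6.2** *Let $0\le t_1<\dots<t_K$, let $z_1,\dots,z_K\in\mathbb R^n$, and let $b>l$ be real. For $p=(x,u)\in\Omega$, put $M(p)=\{i:x(t_i)\ne z_i\}$. Suppose that $J(p)\ge b$ whenever $M(p)=\emptyset$. Then there are numbers $w_i\ge0$ with $\sum_iw_i\le2(b-l)$ and*

$$
J(p)+\sum_{i\in M(p)}w_i\ge b\quad\text{for all }p\in\Omega .\tag{9}
$$

*Proof* Let $\Omega_i$ be the set of processes with $M(p)\cap\{1,\dots,i\}=\emptyset$, and let $g_i=\inf_{\Omega_i}J$. Then $l=g_0\le g_1\le\dots\le g_K$ and $g_K\ge b$. Giving weight zero to the last points and discarding them, we may assume that $g_{K-1}<b\le g_K$. Define

$$
a_i=g_i-g_{i-1}\ \ (1\le i<K),\qquad a_K=b-g_{K-1},\qquad a_{K+1}=0,\qquad w_i=a_i+a_{i+1}.
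$$

Since $\sum_ia_i=b-l$, we have $\sum_iw_i\le2(b-l)$.

We prove (9) by induction on the size of $M(p)$. It is clear if $M(p)=\emptyset$ or $J(p)=+\infty$. Otherwise, let $\{i,\dots,j\}$ be the first maximal block of consecutive indices in $M(p)$. Then $p\in\Omega_{i-1}$, and

$$
w_i+\dots+w_j\ge a_i+\dots+a_{j+1}.\tag{10}
$$

If $j\ge K-1$, the right side of (10) equals $b-g_{i-1}$. Then (9) follows from $J(p)\ge g_{i-1}$.

Let $j\le K-2$. Now the right side of (10) equals $g_{j+1}-g_{i-1}$, and $g_{j+1}$ is finite. Given $\delta>0$, take $q\in\Omega_{j+1}$ with $J(q)\le g_{j+1}+\delta$. The trajectories of $p$ and $q$ both pass through $z_{j+1}$ at time $t_{j+1}$. Let $p'$ follow $q$ up to that time and $p$ afterwards. Let $q'$ follow $p$ up to that time and $q$ afterwards. Both are processes, and (1) gives

$$
J(p)+J(q)=J(p')+J(q').
$$

Moreover, $q'\in\Omega_{i-1}$ and $M(p')=M(p)\setminus\{i,\dots,j\}$. Hence

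$$
J(p)\ge J(p')+g_{i-1}-g_{j+1}-\delta\ge J(p')-(w_i+\dots+w_j)-\delta .
$$

The induction hypothesis for $p'$ gives (9) with $b-\delta$ in place of $b$. Let $\delta\to0$. □

For a continuous function $z:[0,\infty[\,\to\mathbb R^n$, define

$$
\beta(z)=\inf\Big\{\liminf_{k\to\infty}J(x_k,u_k):\ (x_k,u_k)\in\Omega,\ x_k\to z\text{ locally uniformly}\Big\}\ge l .
$$

A penalty is *centered at $z$* iff $\varphi(t,z(t))=0$ for all $t$. By dominated convergence, adding such a penalty does not change $\beta(z)$. In particular,

$$
\inf_\Omega J_\varphi\le\beta(z)\quad\text{if $\varphi$ is centered at }z.\tag{11}
$$

**Lemma 6.3** *Let $\beta=\beta(z)<\infty$. Suppose that $J_\varphi$ attains its infimum whenever $\|\varphi\|\le2(\beta-l)$. Then for each $\varepsilon>0$ there is a penalty $\varphi$ centered at $z$ with $\|\varphi\|\le2(\beta-l)$ and $\inf_\Omega J_\varphi\ge\beta-\varepsilon$.*

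*Proof* If $\beta=l$, take $\varphi=0$. Otherwise, fix $b$ with $\max\{l,\beta-\varepsilon\}<b<\beta$.

Let $D_k=\{j2^{-k}:j=0,\dots,k2^k\}$. For some $k$, every process with $x=z$ on $D_k$ satisfies $J\ge b$. Indeed, otherwise there would be processes $(x_k,u_k)$ of cost less than $b$ with $x_k=z$ on $D_k$. Tameness makes their trajectories equicontinuous on bounded intervals. So $x_k\to z$ locally uniformly, which gives $\beta\le b$, a contradiction.

Apply Lemma 6.2 to the points $t_i$ of this grid and to $z_i=z(t_i)$. Put $W=\sum_iw_i\le2(\beta-l)$ and

$$
\varphi_j(t,x)=\min\{1,j|x-z(t)|\}\sum_iw_i\,j\,\mathbf 1_{[t_i,\,t_i+1/j]}(t),\qquad j=1,2,\dots
$$

These penalties are centered at $z$ and have norm $W$. If a trajectory satisfies $x(t_i)\ne z(t_i)$, then for large $j$ the $i$th term contributes exactly $w_i$ to its cost. By (9),

$$
\liminf_{j\to\infty}J_{\varphi_j}(p)\ge b\quad\text{for all }p\in\Omega .
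$$

The functions $J_{\varphi_j}$ are uniformly bounded on $X=\Omega^{l+W+1}$. Every countable convex combination of them is $J_\varphi$ for a penalty $\varphi$ of norm at most $W$. By hypothesis, $J_\varphi$ attains its infimum over $\Omega$. This infimum is at most $l+W$ and $J\le J_\varphi$, so the minimizer lies in $X$.

Theorem 6.1 now gives a finite convex combination $\varphi$ of the $\varphi_j$ with $\inf_\Omega J_\varphi=\inf_XJ_\varphi\ge\beta-\varepsilon$. □

**Theorem 6.4** *Let $\Omega$ be tame, $l\in\mathbb R$, and $0<r\le\infty$. Suppose that $J_\varphi$ attains its infimum for every penalty with $\|\varphi\|<r$. Let $(x_k,u_k)\in\Omega$ satisfy $x_k\to z$ locally uniformly and $\liminf_kJ(x_k,u_k)<l+r/2$. Then there is a process $(z,u)$ with*

$$
J(z,u)\le\liminf_{k\to\infty}J(x_k,u_k).
$$

*Proof* Put $\beta=\beta(z)\le\liminf_kJ(x_k,u_k)$. Choose $\varepsilon>0$ with $2(\beta-l)+3\varepsilon<r$.

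We construct penalties $0=\psi_0\le\psi_1\le\cdots$, centered at $z$, such that the values $l_j=\inf_\Omega J_{\psi_j}$ satisfy

$$
\|\psi_{j+1}-\psi_j\|\le2(\beta-l_j),\qquad l_{j+1}\ge\beta-2^{-j-1}\varepsilon .
$$

If $\psi_0,\dots,\psi_j$ have been chosen, then

$$
\|\psi_j\|+2(\beta-l_j)\le2\sum_{i=0}^j(\beta-l_i)\le2(\beta-l)+2\varepsilon<r .
$$

So Lemma 6.3 applies to the integrand $F+\psi_j$, for which $\beta(z)$ is unchanged. It provides the increment $\psi_{j+1}-\psi_j$.

The penalty

$$
\psi(t,x)=\lim_{j\to\infty}\psi_j(t,x)+\varepsilon e^{-t}\min\{1,|x-z(t)|\}
$$

is centered at $z$ and has norm less than $r$. Let $p=(x,u)$ minimize $J_\psi$. By (11) and the lower bounds on $l_j$,

$$
\beta\ge J_\psi(p)\ge\beta+\varepsilon\int_0^\infty e^{-t}\min\{1,|x(t)-z(t)|\}\,dt .
$$

Hence $x=z$ and $J(p)=J_\psi(p)\le\beta$. □

## 7 Existence of an Optimal Pair

### 7.1 Sufficiency of Property (N)

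**Theorem 7.1** *Let $J$ be any of $J_{\int}$, $J_{\lim}$, $J_{\sup}$, $J_{\inf}$, and assume (H1) and (H2). If some sublevel set $\Omega^\alpha$ is nonempty, is tame, and has property (N), then the problem has an optimal solution.*

*Proof* Choose $p_k\in\Omega^\alpha$ with $J(p_k)\to l$. Tameness and property (N) pass to subfamilies. By Theorem 5.1, $l$ is finite and some process satisfies $J(p)\le l$. □

*Remark 7.1* Theorem 7.1 contains Theorems 7.6 and 7.9 of [1]. Assumptions (I1)–(I5) of that paper imply (H1) and, by [1, Theorem 7.2], (H2). Its growth condition and its minorant $\lambda$ make $\Omega^\alpha$ tame. Theorem 4.3(ii) gives (N). The graph of $A$ is closed in [1], so the state constraint then holds for every $t$.

Theorem 7.1 also contains [2, Theorem 3.6] and [4, Theorem 1]. Take $A_0=\mathbb R^n$ and delete from $U(t,x)$ the controls of infinite cost. The local hypotheses of those theorems then give (H1), (H2), and tameness. Their conditions at infinity give (B) and (DK), respectively. By Example 2.1, all these inclusions are strict.

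Theorem 4.4 with $w=1/d$ gives the following analogue of Dirichlet's test. The discount factor $d$ may decay arbitrarily slowly.

**Corollary 7.2** *Assume (H1) and (H2). Let $F=d(t)L(t,x,u)$, where $d>0$ is locally absolutely continuous and decreases to zero. Let $\Omega^\alpha$ be nonempty and tame, and let $\int_0^TL(t,x(t),u(t))\,dt$ be bounded below uniformly in $T\ge0$ and $(x,u)\in\Omega^\alpha$.*

*If $J=J_{\inf}$, an optimal solution exists. The same holds for $J_{\sup}$ and $J_{\lim}$ if, in addition, there is an $M\ge0$ with $F_p\ge M\dot d/d$ a.e. for all $p\in\Omega^\alpha$.*

### 7.2 Necessity of Property (N)

We now add growth bounds that are local in time.

**(H3)** The set $A_0$ is bounded. There are finite, locally summable functions $\kappa$ and $\kappa_R$, $R>0$, such that on $\operatorname{Gr}U$

$$
|f(t,x,u)|\le\kappa(t)(1+|x|),\qquad |F(t,x,u)|\le\kappa_R(t)\ \text{ if }|x|\le R .
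$$

By Gronwall's lemma, one locally summable function $\kappa_*$ then dominates $|\dot x|+|F_p|$ for all solutions of (P). So every solution of (P) is a process, and $\Omega$ is tame.

A *summable perturbation* of $F$ is an integrand $\widetilde F$ that satisfies (H1) and (H2), and for which $|\widetilde F_p-F_p|\le\gamma$ a.e. for all $p\in\Omega$ and one summable $\gamma$.

**Theorem 7.3** *Let $J$ be any of $J_{\int}$, $J_{\lim}$, $J_{\sup}$, $J_{\inf}$. Assume (H1)–(H3) and $l<+\infty$. The following statements are equivalent:*

(i) *$\Omega^\alpha$ has property (N) for every $\alpha\in\mathbb R$;*

(ii) *for every summable perturbation $\widetilde F$ of $F$, the problem with integrand $\widetilde F$ has an optimal solution;*

(iii) *for every $S\ge0$ and every penalty $\varphi$, the problem with integrand $\mathbf 1_{[S,\infty[}(t)F+\varphi$ has an optimal solution.*

*Proof* *(i) implies (ii).* The integrand $\widetilde F$ has the same set of processes, and this set is tame for it. By (1), some sublevel set for $\widetilde F$ is nonempty, and it lies in a sublevel set for $F$. Theorems 4.3(iii) and 7.1 give the assertion.

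*(ii) implies (iii).* Along processes, the integrand in (iii) differs from $F$ by at most $\mathbf 1_{[0,S]}\kappa_*+\sup_x\varphi(\cdot,x)$. It satisfies (H1). Its set $\widetilde Q(t,x)$ equals $Q(t,x)+(\varphi(t,x),0)$ for $t\ge S$. For $t<S$ and $|x|\le R$, it equals

$$
[\varphi(t,x),\infty[\ \times\ \{\xi:(\kappa_R(t),\xi)\in Q(t,x)\}.
$$

Thus (H2) holds as well, and the integrand is a summable perturbation of $F$.

*(iii) implies (i).* Taking $\varphi=0$ shows that each functional $J(\cdot\,;[S,\infty[)$ has a finite infimum. In particular, $l\in\mathbb R$. Theorem 6.4 applies to each of these functionals with $r=\infty$.

Suppose that (N) fails on $\Omega^\alpha$. Then there are $\varepsilon>0$, a test sequence $\{E_i\}$, and processes $p_k=(x_k,u_k)\in\Omega^\alpha$ such that

$$
J(p_k;E_i)<-\varepsilon\quad\text{for all }i\le k .
$$

Pass to a subsequence as in Theorem 3.3, and let $z$ be the limit trajectory. There are processes $q_0,q_1,\dots$, all with trajectory $z$, such that

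$$
J(q_0)\le\liminf_{k\to\infty}J(p_k)\le\alpha,\qquad J(q_i;E_i)\le-\varepsilon\quad(i\ge1).\tag{12}
$$

Indeed, $q_0$ comes from Theorem 6.4. If $E_i$ is a half-line, $q_i$ comes from Theorem 6.4 applied to $J(\cdot\,;E_i)$. If $E_i$ is bounded, $q_i$ comes from Theorem 3.3.

We merge these processes into one. At each time $t$, let $v_k(t)$ be the control of the first of $q_0,\dots,q_k$ whose running cost at $t$ is least. Then $(z,v_k)$ is a process with running cost $\min_{i\le k}F_{q_i}$. Theorem 3.3, applied to $\{(z,v_k)\}$, gives a process $q$ with $\int_EF_q\le\int_EF_{q_i}$ for all $i$ and all bounded measurable $E$. Hence $F_q\le F_{q_i}$ a.e. for all $i$.

By (2) and (12), we have $l\le J(q)\le\alpha$ and $J(q;E_i)\le-\varepsilon$ for every $i\ge1$. This contradicts Theorem 4.3(i). □

When the integrand is affine in the velocity, one sublevel set and arbitrarily small penalties are enough.

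**Theorem 7.4** *Let $J$ be any of the four functionals. Assume (H1)–(H3), $l\in\mathbb R$, and*

$$
F(t,x,u)=b_0(t,x)+\langle b(t,x),f(t,x,u)\rangle
$$

*with continuous $b_0$ and $b$. The following statements are equivalent:*

(i) *$\Omega^\alpha$ has property (N) for some $\alpha>l$;*

(ii) *there is an $r>0$ such that the problem with integrand $F+\varphi$ has an optimal solution for every penalty with $\|\varphi\|<r$.*

*Proof* Assume (i), and let $\|\varphi\|<\alpha-l$. Then $\{J_\varphi\le\alpha\}$ is a nonempty subset of $\Omega^\alpha$. Theorems 4.3(iii) and 7.1 give (ii).

Assume (ii), and let $l<\alpha<l+r/2$. Suppose that (N) fails on $\Omega^\alpha$. Choose $\varepsilon$, $E_i$, $p_k$, and $z$ as in the preceding proof. It suffices to establish (12), since the rest of that proof is unchanged.

Theorem 6.4 gives $q_0$, and Theorem 3.3 handles bounded sets $E_i$. Let $E_i=[T_i,\infty[$. On $[0,T_i]$, we have $x_k\to z$ uniformly and $\dot x_k\to\dot z$ weakly in $L^1$. The form of $F$ therefore gives $\int_0^{T_i}F_{p_k}\to\int_0^{T_i}F_{q_0}$. By (3),

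$$
J(q_0;E_i)\le\liminf_{k\to\infty}J(p_k;E_i)\le-\varepsilon ,
$$

and we may take $q_i=q_0$. □

### 7.3 Examples

Both examples use the system $\dot x=u$, $x(0)=0$, $|u|\le1$, with no state constraint. Assumptions (H1)–(H3) hold in both, and $l=0$.

*Example 7.1* Let $F=x^2+4xu+u^2$, an indefinite cost with no discount. Then

$$
\int_0^TF_p=2x(T)^2+\int_0^T(x^2+u^2).
$$

A trajectory may rest for as long as we like, rise linearly to height $h\le1$ in unit time, and return in unit time. Its cost is $8h^2/3$, and it gains $2h^2/3$ on the way down. So (DK) and (B) fail on $\Omega^\alpha$ for every $\alpha>0$.

On the other hand, for $w=e^{t/2}$ we have

$$
wF_p=\frac{d}{dt}(2wx^2)+wu^2,\qquad F_p\ge-3=-6\,\frac{\dot w}{w},\qquad F_p^-\le x^2+u^2 .
$$

Theorem 4.4 gives (N) on every sublevel set, for all four functionals. By Theorem 7.3, the problem with integrand $F+G$ is solvable whenever $G(t,x,u)$ is continuous, convex in $u$, and dominated by a summable function of $t$.

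*Example 7.2* Let $F=(1+t)^{-a}xu$ with $a>0$. We show that the problem remains solvable under all sufficiently small penalties exactly in the following ranges.

| Functional | $J_{\inf}$ | $J_{\sup}$ and $J_{\lim}$ | $J_{\int}$ |
|---|---|---|---|
| Range of $a$ | $a>0$ | $a\ge2$ | $a>2$ |

By comparison, (DK) holds at a level $\alpha>0$ only for $a>2$. By Theorem 7.4, it is enough to decide when (N) holds. We use the identity

$$
\int_S^TF_p=\left[\frac{x(t)^2}{2(1+t)^a}\right]_S^T+\frac a2\int_S^T\frac{x(t)^2}{(1+t)^{a+1}}\,dt .\tag{13}
$$

*Cases where (N) holds.* Since $|x(t)|\le t$, we have $|F_p|\le(1+t)^{1-a}$. So (B) holds for $a>2$. Theorem 4.4 with $w=(1+t)^a$ and $K=0$ gives (N) for $J_{\inf}$ and every $a>0$. With $M=1/2$, it also gives (N) for $J_{\sup}$ and $J_{\lim}$ at $a=2$.

*Failure of (DK) for $a\le2$.* Let $0<c\le1/24$ and $T\ge1$. Take the tent-shaped trajectory with slopes $\pm1$, apex at time $T$, and height $c(1+T)^{a/2}$. On its support, $1+t\ge(1+T)/2$. By (13), its cost is at most $6c^3(1+T)^{a/2-1}$, and it gains at least $c^2/2-6c^3\ge c^2/4$ on the way down. Given $\alpha>0$, fix $c$ with $6c^3\le\alpha$ and let $T\to\infty$.

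*Failure of (N) for $a<2$ and $J\ne J_{\inf}$.* Fix $c=1/24$ and $\alpha>0$. Choose disjoint tents with apexes $T_i\to\infty$ and total cost at most $\min\{\alpha,c^2/4\}$. Let $p_k$ run through the first $k$ tents and then rest. Then $p_k\in\Omega^\alpha$, and (13) gives $J(p_k;[T_i,\infty[)\le-c^2/4$ for all $i\le k$.

*Failure of (N) for $a=2$ and $J=J_{\int}$.* Take a small $c>0$. Let $x$ rise from rest at unit speed to the line $c(1+t)$. Let it then zigzag with $u=\pm1$ between the lines $c(1+t)$ and $2c(1+t)$ while $\log(1+t)$ grows by $3/c$, and finally descend to rest at unit speed.

For this excursion, $\int_0^\infty|F_p|\ge3$. By (13), its cost is at most $4c^2(3/c+2)$. So there are arbitrarily late and arbitrarily cheap excursions with $\int_0^\infty F_p^-\ge1$. Take a receding sequence of disjoint ones with total cost at most $\alpha$, and let $E_i$ be the part of the $i$th on which the running cost is negative. The process made of the first $k$ excursions lies in $\Omega^\alpha$ and gains at least $1$ on each of $E_1,\dots,E_k$.

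## 8 Concluding Remarks

Under the usual local hypotheses, property (N) yields an optimal solution for each of four meanings of the infinite-horizon cost. Under (H1)–(H3) and $l<+\infty$, its validity on all sublevel sets is exactly what makes every summable perturbation solvable.

Property (N) is not necessary for the solvability of one fixed problem. In Example 7.2, the resting process is optimal for every $a>0$. Outside the stated ranges, however, an arbitrarily small penalty leaves that problem with no optimal solution. We have not determined whether the level $l+r/2$ in Theorem 6.4 can be raised to $l+r$.
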